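# A Sharp Area Bound and an Exact Existence Test for Frequency-Dependent Passivity Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks which stable linear systems can be compensated in the sense of the frequency-dependent passivity theorem of Jane-Soneira et al., which imposes two inequalities on the passivity indices at every frequency. We show that the question cannot be decided one frequency at a time. For single-input single-output systems, compensation requires the phase area beyond ±90° in each non-passive band to be less than π ln 2, that is, 180 degrees times one octave. This constant is optimal. For biproper square systems of any size without imaginary zeros, we prove that a biproper compensator with positive margin exists if and only if a family of operators, built from Toeplitz operators of the two indices, is invertible. The same test gives the best margin, which is approached by scalar transfer functions times the identity. A second-order example illustrates both results.

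## 1. Introduction

Passivity indices allow a shortage of passivity in one part of a feedback loop to be offset by a surplus in the other (Hill and Moylan, 1976). For linear systems, the input feedforward index $\nu$ and the output feedback index $\rho$ can be evaluated at each frequency. This refinement is widely used for grid-connected converters (Harnefors et al., 2016; Chen et al., 2024).

Jane-Soneira et al. (2026) proved that a well-posed loop of two stable systems is stable if $\nu_1+\rho_2>0$ and $\nu_2+\rho_1>0$ at every frequency. Both systems may then be non-passive, in different bands. Their theorem examines a given pair. It leaves open whether a given system belongs to any such pair.

At a single frequency, this existence question is elementary. Across frequencies it is not, because causality links the two indices of the unknown system. Moreover, a negative lower bound on $\rho$ is a non-convex constraint on the frequency response. The closest results we know concern one index at a time. Peng et al. (2026) derive a Poisson integral identity for the index $\rho$ of a given scalar system. De Luca and Jane-Soneira (2026) increase one index over a band by a gradient method. Neither work decides whether the two inequalities can be met together.

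*Contributions:* We give two answers, both valid for compensators of arbitrary order.

- For single-input single-output (SISO) systems, Theorem 2 bounds the lack of passivity that can be compensated in one band by a universal constant, and shows that the constant is sharp.
- For biproper square systems, Theorem 3 gives a necessary and sufficient condition for compensation with positive margin by a biproper system. It also identifies the optimal margin and shows that multivariable compensators do not improve it.

## 2. Preliminaries and Problem Statement

*Notation:* We write $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, $A^*$ for the conjugate transpose, and $\mathrm H\{A\}=(A+A^*)/2$. The principal argument is $\arg$. Systems are square, real rational and proper. A system $H$ is *stable* if it has no poles in the closed right half-plane, and *biproper* if $H(\infty)$ is invertible.

The map $z=(1-s)/(1+s)$ identifies the right half-plane with the unit disc $\mathbb D$, and the frequency axis $\bar{\mathbb R}$ with the unit circle $\mathbb T$. Integrals without limits are means over $\mathbb T$, and $\operatorname{wind}$ is the winding number about zero. The Hardy spaces of $\mathbb D$ are $\mathcal H^p$. The Toeplitz operator with symbol $f$ is $T_fu=P_+(fu)$, where $P_+$ projects $L^2$ onto $\mathcal H^2$.

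We use three standard facts (Böttcher and Silbermann, 2006; Peller, 2003):

- For continuous symbols, $T_fT_g-T_{fg}$ is compact.
- For a continuous matrix symbol $f$, the operator $T_f$ is Fredholm exactly when $\det f$ has no zero. Its index is then $-\operatorname{wind}\det f$.
- (Kronecker) The Hankel matrix of the negative Fourier coefficients of $F\in L^2$ has rank at most $k$ exactly when $F=f/d$, with $f\in\mathcal H^2$ and $d$ a polynomial of degree at most $k$ whose zeros lie in $\mathbb D$.

**Definition 1 (Frequency-dependent passivity indices).** Wherever $H(j\omega)$ is invertible,
$$\nu(\omega)=\lambda_{\min}\mathrm H\{H(j\omega)\},\qquad \rho(\omega)=\lambda_{\min}\mathrm H\{H(j\omega)^{-1}\}.$$

Equivalently, $\nu$ and $\rho$ are the largest numbers such that
$$\operatorname{Re}(u^*y)\ge\nu|u|^2,\qquad \operatorname{Re}(u^*y)\ge\rho|y|^2\qquad\text{whenever } y=H(j\omega)u. \tag{1}$$
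They are even in $\omega$ and have the same sign.

**Theorem 1 (Jane-Soneira et al., 2026, Theorem 2).** *Let $H_1,H_2$ be stable $m\times m$ systems without imaginary zeros. Suppose that*
$$\nu_1(\omega)+\rho_2(\omega)>0,\qquad \nu_2(\omega)+\rho_1(\omega)>0\qquad\text{for all }\omega\in\mathbb R, \tag{2}$$
*and that $-1$ is not an eigenvalue of $H_1(\infty)H_2(\infty)$. Then $(I+H_2H_1)^{-1}$ is stable.*

**Definition 2 (Compensators).** We call $H_2$ a *compensator* of $H_1$ if the pair satisfies the hypotheses of Theorem 1. Its *margin* is
$$\inf_{\omega}\ \min\{\nu_1+\rho_2,\ \nu_2+\rho_1\}.$$
A system is *admissible* if it is stable, biproper and has no imaginary zeros. A compensator is *uniform* if both systems are admissible and the margin is positive.

For admissible systems, a positive margin implies the eigenvalue condition, because $\mathrm H\{H_1+H_2^{-1}\}$ is then positive definite at infinity.

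Our problem is to decide from $\nu_1$ and $\rho_1$ whether $H_1$ has a compensator.

## 3. Limits of Frequency-Dependent Compensation

### 3.1. Frequency-wise Properties

**Proposition 1 (Obstruction at one frequency).** *If $H_1$ has a compensator, then*
$$\nu_1(\omega)\rho_1(\omega)<1\quad\text{whenever }\nu_1(\omega)<0. \tag{3}$$
*If it has a uniform compensator, then $H_1^{-1}$ is stable.*

*Proof.* Where $\nu_1<0$, condition (2) gives $\nu_2>|\rho_1|$ and $\rho_2>|\nu_1|$. By (1) and the Cauchy–Schwarz inequality, $\nu_2\rho_2\le1$ there. This proves (3), including at $\omega=\infty$ in the uniform case.

An eigenvalue $-\tau<0$ of $H_1(j\omega)$ would give $\nu_1\le-\tau$ and $\rho_1\le-1/\tau$, contrary to (3). In the uniform case, $(1-\vartheta)H_1+\vartheta I$ is therefore invertible on $\mathbb T$ for $0\le\vartheta\le1$. Hence $\det H_1$ has winding number zero and no zeros in $\mathbb D$. ∎

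Conversely, (3) provides at each frequency a number $\tau>0$ with $\tau>-\rho_1$ and $1/\tau>-\nu_1$. The value $H_2(j\omega)=\tau I$ then satisfies (2) at that frequency. Any further obstruction must involve several frequencies.

### 3.2. A Sharp Area Bound for SISO Systems

For a SISO system with phase $\phi\in[-\pi,\pi]$, we have $\nu\rho=\cos^2\phi$. Where $\nu<0$, the quantity $\arcsin\sqrt{\nu\rho}=|\phi|-\pi/2$ is the amount by which the phase exceeds 90°. We first prove an inequality for the loop transfer function.

**Proposition 2 (Phase area of a loop).** *Let $L$ be a stable SISO system with $L(j\omega)\notin(-\infty,0]$ for all $\omega\in\bar{\mathbb R}$. Put*
$$\theta_1=\arg(1+L(j\omega)),\qquad\theta_2=\arg(1+1/L(j\omega)),\qquad\Phi=\min\{|\theta_1|,|\theta_2|\}.$$
*If $\operatorname{Im}L(j\omega)\neq0$ on a compact interval $\Omega\subset(0,\infty)$, then*
$$\int_\Omega\Phi\,\frac{d\omega}{\omega}\le\pi\ln2 .$$

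*Proof.* Part (a) records two sum rules. Part (b) uses a rational weight to remove the frequencies outside $\Omega$, where the phase may have either sign. Part (c) combines the resulting bounds.

*Part (a).* By the argument principle, $L$ omits $(-\infty,0]$ on the closed right half-plane. Hence $1/L$ also satisfies the hypotheses, with the same $\Phi$. We may thus assume $\operatorname{Im}L<0$ on $\Omega$.

Put $\xi=\omega^2$, $X=\{\omega^2:\omega\in\Omega\}$, $\sigma_1(\xi)=-\theta_1$ and $\sigma_2(\xi)=\theta_2$. Both $\sigma_i$ have the sign of $-\operatorname{Im}L$. They are positive on $X$ and have finitely many zeros. We must show
$$\mathcal A:=\frac1\pi\int_X\Phi\,\frac{d\xi}{\xi}\le2\ln2 .$$

Call $x\in\mathbb R$ a *node* if $x\le0$ or $\sigma_1(x)=0$. At a node, $\ell(x)=L(\sqrt{-x})$ is real and hence positive. So is $\ell_\infty=L(\infty)$.

The functions $f=\ln(1+L)$ and $f=\ln(1+1/L)$ are analytic on the closed right half-plane, including infinity, and real on the positive axis. Cauchy's formula gives, at each node,
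$$f(\sqrt{-x})-f(\infty)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}f(j\sqrt\xi)}{\xi-x}\,d\xi ,$$
and the integral converges absolutely. Let $U(\xi)=\sum_ie_i/(\xi-x_i)$ have its poles at nodes, and put $e=\sum_ie_i=\lim_{\xi\to\infty}\xi U(\xi)$. Then
$$\begin{aligned}
\frac1\pi\int_0^\infty\sigma_1U\,d\xi&=\sum_ie_i\ln(1+\ell(x_i))-e\ln(1+\ell_\infty),\\
\frac1\pi\int_0^\infty\sigma_2U\,d\xi&=-\sum_ie_i\ln(1+1/\ell(x_i))+e\ln(1+1/\ell_\infty).
\end{aligned}\tag{4}$$
All logarithms in (4) are positive.

*Part (b).* Let $(\alpha_i,\beta_i)$ be the maximal open subintervals of $(0,\infty)$ on which $\sigma_1\le0$. Their finite endpoints are nodes. Define
$$M(\xi)=\prod_i\frac{\xi-\beta_i}{\xi-\alpha_i},$$
where a factor with $\beta_i=\infty$ is replaced by $1/(\alpha_i-\xi)$, and an empty product is $1$.

On the real line, $M$ is negative exactly on these intervals. Hence $\sigma_1M\ge0$ and $\sigma_2/M\ge0$ almost everywhere on $(0,\infty)$. The sign changes also show that $M$ has negative residues at the $\alpha_i$, and that $1/M$ has positive residues at the finite $\beta_i$. On $X$, each factor is positive and increasing, so $M$ is positive and nondecreasing. At infinity, either $M\to1$ or $M\sim-1/\xi$.

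Fix $c>0$ and consider
$$U_1=\frac{M(\xi)}{\xi+c},\qquad U_2=\frac{c}{\xi(\xi+c)M(\xi)} .$$
The only positive residue of $U_1$ is $M(-c)$, at $-c$, and its residues have a nonnegative sum. The only negative residue of $U_2$ is $-1/M(-c)$, at $-c$, and its residues have a nonpositive sum. Here $U_2$ is either regular at $0$ or has residue $1/M(0)>0$ there. In each line of (4), the term at $-c$ is therefore the only positive one.

Let $\hat c$ be the point of $X$ nearest to $c$, and put
$$\tilde M=M/M(\hat c),\qquad\lambda=\tilde M(-c),\qquad\ell=\ell(-c).$$
Discarding the nonnegative integrals outside $X$, we obtain
$$\frac1\pi\int_X\frac{\Phi\,\tilde M}{\xi+c}\,d\xi\le\lambda\ln(1+\ell),\qquad
\frac1\pi\int_X\frac{\Phi\,c}{\xi(\xi+c)\tilde M}\,d\xi\le\frac1\lambda\ln\Big(1+\frac1\ell\Big). \tag{5}$$

*Part (c).* On $X$, monotonicity gives $\tilde M\ge1$ where $\xi\ge c$, and $\tilde M\le1$ where $\xi\le c$. Hence
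$$\frac{\tilde M}{\xi+c}+\frac{c}{\xi(\xi+c)\tilde M}-\frac1\xi=\frac{(\tilde M-1)(\xi\tilde M-c)}{\xi(\xi+c)\tilde M}\ge0. \tag{6}$$
By Proposition 5 in the Appendix,
$$g(\lambda):=\lambda\ln(1+\lambda^{-2})+\lambda^{-1}\ln(1+\lambda^2)\le2\ln2 .$$
The quantity $\lambda^2\ell$ is continuous in $c>0$, so one of three cases occurs.

- *$\lambda^2\ell=1$ for some $c$.* Adding the bounds (5) and using (6) gives $\mathcal A\le g(\lambda)\le 2\ln 2$.
- *$\lambda^2\ell<1$ for all $c$.* The first bound in (5) is at most $g(\lambda)$. For $c<\min X$ we have $\tilde M\ge1$ on $X$. Letting $c\to0$ gives $\mathcal A\le2\ln2$.
- *$\lambda^2\ell>1$ for all $c$.* The second bound in (5) is at most $g(\lambda)$. For $c>\max X$ we have $\tilde M\le1$ on $X$. Letting $c\to\infty$ gives $\mathcal A\le2\ln2$. ∎

We can now state the first main result.

**Theorem 2 (Sharp area bound).** *Let the SISO system $H_1$ have a compensator, and let $\Omega\subset(0,\infty)$ be an interval on which $\nu_1<0$. Then*
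$$\int_\Omega\arcsin\sqrt{\nu_1(\omega)\rho_1(\omega)}\;\frac{d\omega}{\omega}<\pi\ln2. \tag{7}$$
*The constant cannot be lowered, even for systems with a uniform compensator.*

*Proof.* Part (a) translates (2) into phase inequalities, Part (b) proves the bound, and Part (c) proves sharpness.

*Part (a).* Let $L=H_1H_2$. Condition (2) says that
$$G_1=H_2+\frac1{H_1}=\frac{1+L}{H_1},\qquad G_2=H_1+\frac1{H_2}=H_1\Big(1+\frac1L\Big)$$
have positive real parts at all finite frequencies. Thus $G_1G_2=(1+L)^2/L$ avoids $(-\infty,0]$, and so does $L$. The angles $\theta_1,\theta_2$ have opposite signs, and $|\theta_1|+|\theta_2|=|\arg L|<\pi$.

The function $\phi=\theta_1-\arg G_1$ is an argument of $H_1$. Then $\phi+\theta_2$ is an argument of $G_2$ of modulus less than $3\pi/2$. Since $\operatorname{Re}G_2>0$, we conclude that
$$|\phi-\theta_1|<\frac\pi2,\qquad|\phi+\theta_2|<\frac\pi2. \tag{8}$$
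Hence $|\phi|<\pi/2+\Phi<\pi$. On $\Omega$, this gives
$$0<\arcsin\sqrt{\nu_1\rho_1}=|\phi|-\frac\pi2<\Phi. \tag{9}$$
In particular, $\operatorname{Im}L\ne0$ on $\Omega$.

*Part (b).* We claim that $L(\infty)\ge0$. If $L(\infty)\neq0$, then $G_1$ and $G_2$ have finite nonnegative limits, so $(1+L(\infty))^2/L(\infty)\ge0$. Since $L(\infty)\ne-1$, the claim follows.

Proposition 2 therefore applies to $L+\eta$, for every $\eta>0$, on each compact subinterval of $\Omega$. Letting $\eta\to0$ and exhausting $\Omega$ gives $\int_\Omega\Phi\,d\omega/\omega\le\pi\ln2$. The strict inequality (9) yields (7).

*Part (c).* For the function $s^\alpha$, $0<\alpha<1$, in place of $L$,
$$\int_0^\infty\Phi\,\frac{d\omega}\omega=\frac2\alpha\int_0^1\arg\big(1+\tau e^{j\pi\alpha/2}\big)\frac{d\tau}\tau\ \longrightarrow\ \pi\int_0^1\frac{d\tau}{1+\tau}=\pi\ln2\qquad(\alpha\to0).$$
Given $\varepsilon>0$, fix $\alpha$ and a compact interval $\Omega$ on which this integral exceeds $\pi\ln2-\varepsilon$.

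Replace $s^\alpha$ by $((s+\eta)/(1+\eta s))^\alpha$ with small $\eta>0$, and then by a rational approximation from Proposition 6(i). We obtain a stable $L$ with $\operatorname{Re}L>0$ on $\bar{\mathbb R}$, with $\operatorname{Im}L>0$ on $\Omega$, and with $\int_\Omega\Phi\,d\omega/\omega>\pi\ln2-\varepsilon$.

For this $L$, the inequalities (8) hold on $\bar{\mathbb R}$ for
$$\phi=\frac{\theta_1-\theta_2}2+\chi\,\frac{\pi-|\theta_1+\theta_2|}2,$$
where $\chi$ is any continuous odd function on $\bar{\mathbb R}$ with $|\chi|<1$. Taking $\chi$ close to $1$ on $\Omega$ makes $\phi$ close to $\pi/2+\Phi$ there.

By Proposition 6(ii), there is an admissible $H_1$ with stable inverse whose phase is uniformly as close to $\phi$ as we wish. Then (8) persists, so $H_2=L/H_1$ is a uniform compensator. For sufficiently close approximations, $\nu_1<0$ on $\Omega$ and the integral in (7) exceeds $\pi\ln2-\varepsilon$. ∎

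**Remark 1 (Degrees and octaves).** On a Bode plot, $\pi\ln2$ is 180 degrees times one octave. A SISO system has no compensator if its phase stays between 120° and 180° in modulus for six octaves, or between 135° and 180° for four.

**Remark 2 (Multivariable systems).** The bound (7) fails for $m\ge2$. A constant planar rotation by $\pi/2+\delta$, with $0<\delta<\pi/2$, has $\nu_1=\rho_1=-\sin\delta$ at all frequencies. It is compensated by the identity.

### 3.3. Existence of Compensators for Systems of Any Size

We first study general lower bounds on the two indices.

**Definition 3 (Profiles and splittings).** A *profile* is a pair $(a,b)$ of continuous, even, real functions on $\bar{\mathbb R}$. An admissible system *meets* it if $\nu>a$ and $\rho>b$ on $\bar{\mathbb R}$. A *splitting* is a continuous even function $t:\bar{\mathbb R}\to[0,1]$.

A splitting blends the two requirements into one supply rate. For $x=(u,y)$, put
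$$x^*\Pi_tx=\operatorname{Re}(u^*y)-ta|u|^2-(1-t)b|y|^2,\qquad\Pi_t=\begin{bmatrix}-ta&1/2\\1/2&-(1-t)b\end{bmatrix}.$$
For vector signals, $\Pi_t$ acts on each channel. Block elimination shows that
$$T_{\Pi_t}\text{ is invertible}\iff I-4T_{ta}T_{(1-t)b}\text{ is invertible}. \tag{10}$$

Assume now that $ab<1$ everywhere. At each frequency, the numbers $r>0$ satisfying
$$r+a>0,\qquad 1/r+b>0 \tag{11}$$
form a nonempty open interval. By a partition of unity and uniform approximation, there is a positive even trigonometric polynomial $r$ satisfying (11) on $\mathbb T$. Let $k$ be its degree.

The real polynomials $z^kr$ and $z^k$ are coprime. Choose real polynomials $p,q$ with $pz^kr+qz^k=1$, and change coordinates by
$$\begin{bmatrix}u\\y\end{bmatrix}=W\begin{bmatrix}v\\f\end{bmatrix},\qquad W=\begin{bmatrix}p&z^k\\q&-z^kr\end{bmatrix}.$$
Then $v=z^k(y+ru)$. Since $\det W=-1$, multiplication by $W$ is invertible on $\mathcal H^2\oplus\mathcal H^2$.

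In these coordinates, the coefficient of $|f|^2$ in $x^*\Pi_tx$ is $-w_t$, where
$$w_t=t(r+a)+(1-t)r^2(1/r+b)>0.$$
Moreover, $\det\Pi_t=t(1-t)ab-1/4<0$. Completing the square gives
$$x^*\Pi_tx=w_t\big(R_t^2|v|^2-|f-c_tv|^2\big), \tag{12}$$
where $R_t>0$ and $c_t\in\mathbb C$ depend continuously on $z$ and on the value of $t$.

Let $\Sigma_t$ be the Schur complement of the block $-T_{w_t}$ in $T_{W^*\Pi_tW}=T_W^*T_{\Pi_t}T_W$. Thus
$$\langle\Sigma_tv,v\rangle=\max_{f\in\mathcal H^2}\int w_t\big(R_t^2|v|^2-|f-c_tv|^2\big). \tag{13}$$
This also makes sense for measurable $t$. Let $n(t)$ be the supremum of the dimensions of subspaces on which $\Sigma_t$ is negative definite.

**Proposition 3 (Counting negative directions).** *Let $(a,b)$ be a profile with $ab<1$. Each of the following implies $n(t)\le k$ for all splittings $t$:*

*(i) some admissible system, of any size, meets $(a,b)$;*

*(ii) $T_{\Pi_t}$ is invertible for all splittings $t$.*

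*Proof.* (i) Let the $m\times m$ system $H$ meet $(a,b)$, and put $V=z^k(H+rI)$. By (11), $\mathrm H\{H+rI\}$ is positive definite, so $\operatorname{wind}\det V=mk$. Hence $V(\mathcal H^2)^m$ has codimension $mk$ in $(\mathcal H^2)^m$.

For $v=Vu$ and $x=(u,Hu)$, equations (13) and (1) give
$$\sum_{i=1}^m\langle\Sigma_tv_i,v_i\rangle\ge\int x^*\Pi_tx\ge0 .$$
Therefore $m\,n(t)\le mk$.

(ii) For $t\equiv1$, the argument above uses only $\nu>a$. It applies to a large constant $H$, so $n(1)\le k$. Along the segment from $1$ to any splitting $t$, the operators $\Sigma$ are self-adjoint, invertible and norm continuous. The rank of their negative spectral projection is therefore constant. ∎

**Proposition 4 (Construction of a SISO system).** *Let $(a,b)$ be a profile with $ab<1$, and suppose that $n(t)\le k$ for all splittings. Then, for every $\varepsilon>0$, some admissible SISO system meets $(a-\varepsilon,b-\varepsilon)$.*

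*Proof.* Part (a) minimizes the violation of the constraints over functions with at most $k$ poles. Part (b) shows that the minimum is zero. Part (c) converts the minimizer into a stable rational system.

*Part (a).* Let $Q_t(F)=w_t(R_t^2-|F-c_t|^2)$, the value of (12) at $(v,f)=(1,F)$. It is affine in $t$ and concave in $F$. For $z\in\mathbb T$, put
$$K(z)=\{F\in\mathbb C:Q_0(F)\ge0,\ Q_1(F)\ge0\}.$$
As $ab<1$, there is $\tau>0$ with $\tau>a$ and $1/\tau>b$ at this frequency. The vector $x=(1,\tau)$ has $v\neq0$, so it gives a point where both $Q_i$ are positive. Thus Proposition 7 applies to $K(z)$. It shows in particular that $\operatorname{dist}(F,K(z))$ is jointly continuous. Also, $K(\bar z)=\overline{K(z)}$.

Let $\mathcal M_k$ consist of the functions $f/d$, where $f\in\mathcal H^2$ has real coefficients and $d$ is a real monic polynomial of degree at most $k$ with zeros in $\mathbb D$. By Kronecker's theorem, $\mathcal M_k$ is weakly closed in $L^2$. The functional
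$$J(F)=\int\operatorname{dist}(F,K)^2$$
is convex, continuous and coercive on $L^2$. It therefore has a minimizer $F_\star=f_\star/d$ on $\mathcal M_k$. We take $d$ of least degree, so that $f_\star$ does not vanish at the zeros of $d$.

The gradient of $J$ at $F_\star$ is $2E$, where $E$ is $F_\star$ minus its pointwise projection onto $K$. By symmetry, $E$ has real Fourier coefficients.

*Case $\deg d<k$.* We may perturb $F_\star$ by real multiples of $z^i$, $i\ge0$, and of $1/(z-\zeta)$, $-1<\zeta<1$. These functions span a dense subspace of $L^2$, so $E=0$.

*Case $\deg d=k$.* For $f\in\mathcal H^2$ and a polynomial $e$ of degree less than $k$, both with real coefficients, the curve $(f_\star+\eta f)/(d+\eta e)$ lies in $\mathcal M_k$ for small real $\eta$. Its tangent is $(fd-ef_\star)/d^2$. By Hermite interpolation at the zeros of $d$, every element of $\mathcal H^2$ with real coefficients occurs as a numerator. Hence $E\perp d^{-2}\mathcal H^2$. With $B$ the Blaschke product having the zeros of $d$, this means
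$$E=\overline{zB^2G},\qquad G\in\mathcal H^2. \tag{14}$$

*Part (b).* Suppose $E\ne0$. Then $\deg B=k$, and (14) shows that $E\ne0$ almost everywhere. Let $t(z)$ be the smallest maximizer of $|F_\star-c_t|-R_t$ over $[0,1]$. This function is measurable and even. By Proposition 7, almost everywhere $Q_t(F_\star)<0$ and $E$ is a positive multiple of $F_\star-c_t$.

The function $w_t|F_\star-c_t|$ lies in $L^2$ and is bounded away from zero. Write it as $|A|^2$, with $A\in\mathcal H^4$ outer and $1/A\in\mathcal H^\infty$. Factor $G=\Theta O^2$, with $\Theta$ inner and $O\in\mathcal H^4$ outer. Then
$$w_t(F_\star-c_t)=|A|^2\,\overline{zB^2\Theta}\;\bar O/O .$$

The space $\mathcal H^2\ominus zB\mathcal H^2$ has dimension $k+1$ and consists of bounded rational functions. For $\psi$ in this space, put $v=B\psi O/A$ and $f=F_\star v$. Then $v\in\mathcal H^2$ and $f\in\mathcal H^1$. Since $\overline{zB}\psi\in\overline{z\mathcal H^\infty}$, we have
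$$w_t(f-c_tv)=\overline{A\Theta O}\cdot\overline{zB}\,\psi\ \in\ \overline{z\mathcal H^2}.$$
This shows first that $f\in L^2$, so that $f\in\mathcal H^2$. It then shows that $f$ is the maximizer in (13). Consequently,
$$\langle\Sigma_tv,v\rangle=\int Q_t(F_\star)|v|^2<0\qquad(\psi\ne0).$$

The Fejér means $t_N$ of $t$ are splittings and converge to $t$ almost everywhere. The Toeplitz blocks defining $\Sigma_{t_N}$ converge strongly, and the operators $T_{w_{t_N}}$ have uniformly bounded inverses. Hence $\Sigma_{t_N}\to\Sigma_t$ strongly. For large $N$, the operator $\Sigma_{t_N}$ is negative definite on the same $(k+1)$-dimensional space, contrary to the hypothesis.

Thus $E=0$. In other words, $F_\star\in K$ almost everywhere, and in particular $F_\star$ is bounded.

*Part (c).* We may assume $\varepsilon<\min(r+a)$. Write $F_\star=F_++F_-$, with $F_+=P_+F_\star$ and $F_-$ rational with denominator $d$. Let $F_N$ be $F_-$ plus the $N$th Fejér mean of $F_+$.

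The difference between $F_N$ and the Fejér mean of $F_\star$ tends to zero uniformly. By Jensen's inequality and the uniform continuity of $Q_i$ on bounded sets,
$$Q_i(F_N)\ge-\eta_N\ \text{ on }\mathbb T\quad(i=0,1),\qquad\eta_N\to0 .$$
The rational vectors $x_N=(u_N,y_N)=W(1,F_N)^\top$ are uniformly bounded. They satisfy $y_N+ru_N=z^{-k}$, so they are also uniformly bounded away from zero.

For small $\beta>0$, put $u=u_N+\beta y_N$ and $y=y_N+\beta u_N$. With $a'=a-\varepsilon$,
$$\begin{aligned}
\operatorname{Re}(\bar uy)-a'|u|^2&=(1+\beta^2-2\beta a')\operatorname{Re}(\bar u_Ny_N)+(\beta-a')|u_N|^2+(\beta-\beta^2a')|y_N|^2\\
&\ge(\varepsilon-C\beta)|u_N|^2+(\beta-C\beta^2)|y_N|^2-2\eta_N ,
\end{aligned}$$
where $C$ does not depend on $N$ or $\beta$. Fix $\beta$ small, and then $N$ large. The right-hand side is then positive on $\mathbb T$. In the same way, $\operatorname{Re}(\bar uy)>(b-\varepsilon)|y|^2$.

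Thus $u$ and $y$ have no zeros on $\mathbb T$, and the real rational function $h=y/u$ satisfies
$$\operatorname{Re}h>a-\varepsilon,\qquad\operatorname{Re}(1/h)>b-\varepsilon .$$

It remains to prove that $h$ is stable. We have $\operatorname{Re}(h+r)>0$, and
$$u(h+r)=y+ru=z^{-k}+\beta(u_N+ry_N).$$
Since $\beta$ is small, $\operatorname{wind}u=-k$. The functions $du$ and $dy$ are polynomials, and $\operatorname{wind}(du)=\deg d-k\le0$. So $du$ has no zeros in the closed disc, and $h=(dy)/(du)$ is stable. ∎

The second main result no longer refers to the auxiliary data $r$, $k$ and $W$.

**Theorem 3 (Exact existence test).** *Let $H_1$ be an admissible $m\times m$ system. Let $\Gamma$ be the set of all $\gamma>0$ for which*
$$I-4\,T_{t(\rho_1-\gamma)}\,T_{(1-t)(\nu_1-\gamma)} \tag{15}$$
*is invertible on $\mathcal H^2$ for every splitting $t$.*

*(i) If $H_1$ has a uniform compensator with margin greater than $\gamma>0$, then $\gamma\in\Gamma$.*

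*(ii) If $\gamma\in\Gamma$ and $0<\gamma'<\gamma$, then $H_1$ has a uniform compensator $h(s)I_m$, with $h$ scalar, whose margin exceeds $\gamma'$.*

*Hence $H_1$ has a uniform compensator if and only if $\Gamma\neq\emptyset$. In that case, the supremum of the margins of uniform compensators is $\sup\Gamma$.*

*Proof.* Put $a=\gamma-\rho_1$ and $b=\gamma-\nu_1$. An admissible $H_2$ has margin greater than $\gamma$ exactly when it meets $(a,b)$. The operator (15) is the one in (10).

(i) For $u,e\in(\mathcal H^2)^m$, consider $x_+=(u,H_2u)$ and $x_-=(H_1e,-e)$. By (1), there is $\kappa>0$ such that, on $\mathbb T$,
$$\begin{aligned}
x_+^*\Pi_tx_+&\ge t(\nu_2-a)|u|^2+(1-t)(\rho_2-b)|H_2u|^2\ge\kappa|x_+|^2,\\
x_-^*\Pi_tx_-&\le-\gamma\big(t|H_1e|^2+(1-t)|e|^2\big)\le-\kappa|x_-|^2 .
\end{aligned}$$

By Theorem 1, every $x=(x_1,x_2)\in(\mathcal H^2)^{2m}$ has the form $x_++x_-$. Indeed, take $e=(I+H_2H_1)^{-1}(H_2x_1-x_2)$ and $u=x_1-H_1e$. Then
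$$\operatorname{Re}\langle T_{\Pi_t}x,\,x_+-x_-\rangle\ge\kappa\big(\|x_+\|^2+\|x_-\|^2\big)\ge\kappa\|x\|\,\|x_+-x_-\| .$$
The equality $x_+=x_-$ forces $x=0$. So the self-adjoint operator $T_{\Pi_t}$ is bounded below and hence invertible. Now apply (10).

(ii) The operator (15) differs from $T_{1-4t(1-t)ab}$ by a compact operator. Its invertibility implies $4t(1-t)ab\ne1$ on $\mathbb T$. Taking all constant splittings gives $ab<1$. Now apply (10), Proposition 3(ii), and Proposition 4 with $\varepsilon=\gamma-\gamma'$. ∎

The same argument covers specifications that do not come from a given system.

**Corollary 1 (Additional channels do not help).** *If a profile $(a,b)$ with $ab<1$ is met by an admissible system of any size, then it is met by an admissible SISO system.*

*Proof.* For small $\varepsilon>0$, the system meets $(a+\varepsilon,b+\varepsilon)$, and $(a+\varepsilon)(b+\varepsilon)<1$. Apply Propositions 3(i) and 4 to this profile. ∎

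### 3.4. Interpretation and Comparison to Existing Results

Theorems 2 and 3 describe the reach of the two inequalities (2). They do not restrict stabilization. If only $\nu_1+\rho_2>0$ and $\rho_2>0$ are required, as in Corollary 1 of Jane-Soneira et al. (2026), then $H_2=\varepsilon I/(s+1)$ works for small $\varepsilon>0$.

The pair (2) certifies more than stability. In the SISO case, it says that both closed-loop maps $H_1/(1+L)$ and $H_2/(1+L)$ have positive real part. In circuit terms, the impedances $H_1$ and $1/H_2$ dissipate energy both in series and in parallel. Theorem 2 limits how active either impedance can be within one band.

The waterbed identity of Peng et al. (2026) equates a weighted mean of $\rho$ with a quantity that depends on the system. Bode's (1945) phase integral gives a signed area over all frequencies, so different bands can cancel. In contrast, (7) concerns one band, assumes nothing about the phase elsewhere, and has a universal constant. The weight $M$ that prevents cancellation is in the spirit of the Chebyshev–Markov inequalities (Krein and Nudelman, 1977).

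For $a,b>0$, meeting a profile is a convex problem, related to the two-disc problems of Owen and Zames (1993). Theorem 3 allows the indices to change sign. Analytic functions with boundary values in general non-convex sets were studied by Słodkowski (1989) and Helton and Marshall (1990). Corollary 1 is a real rational counterpart, for passivity constraints, of Słodkowski's description of polynomial hulls by analytic graphs.

Our proofs do not use those results, but they borrow two established techniques. The counting of positive and negative subspaces follows Ball and Helton (1983). The passage from a critical meromorphic approximant to a subspace of dimension $k+1$ adapts arguments of Adamjan, Arov and Krein (1971) and Baratchart and Seyfert (2002).

The test (15) ranges over infinitely many splittings, so it is not a finite algorithm. However, one splitting for which (15) is singular proves that no uniform compensator, of any order, has margin above $\gamma$.

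## 4. Illustrative Example

For $N>1$, consider
$$H_1(s)=\frac1N\Big(\frac{s+N}{s+1}\Big)^2 .$$
This system is stable, biproper and minimum phase. Its phase lag is
$$|\phi(\omega)|=2\arctan\frac{(N-1)\omega}{N+\omega^2}=\pi-2\arctan\frac1\omega-2\arctan\frac\omega N .$$
The lag is unimodal and stays below $\pi$. Thus there is at most one non-passive band $\Omega$, and the frequency-wise condition (3) holds for every $N$.

*Small $N$.* The square root of $H_1(j\omega)$ runs over the circle with centre $c=(N+1)/(2\sqrt N)$ and radius $R=\sqrt{c^2-1}$. Hence
$$\nu_1=\operatorname{Re}(c+Re^{j\vartheta})^2=1+2cR\cos\vartheta+2R^2\cos^2\vartheta\ge1-\frac{c^2}2 .$$
Since $1/H_1(s)=H_1(N/s)$, the same bound holds for $\rho_1$. So $H_2=1$ is a uniform compensator whenever $c<2$, that is, for $N<7+4\sqrt3\approx13.9$.

*Large $N$.* Let $\mathsf G=\int_0^1\arctan\tau\,d\tau/\tau=0.91596\ldots$ be Catalan's constant. Then
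$$\int_\Omega\Big(|\phi|-\frac\pi2\Big)\frac{d\omega}\omega\ \ge\ \int_1^N\Big(|\phi|-\frac\pi2\Big)\frac{d\omega}\omega\ \ge\ \frac\pi2\ln N-4\mathsf G .$$
For $N\ge42$, the right-hand side exceeds $2.20$, whereas $\pi\ln2<2.18$. By Theorem 2, no compensator exists. At $N=42$, the largest phase lag is only about 145°. We have not determined the exact threshold between the two ranges.

*A multivariable consequence.* Take any admissible triangular system that has this $H_1$, with $N\ge42$, on its diagonal. If it had a uniform compensator, Theorem 3 would provide one of the form $hI$. By (1), every eigenvalue $\lambda$ of a frequency response satisfies $\operatorname{Re}\lambda\ge\nu$ and $\operatorname{Re}(1/\lambda)\ge\rho$. So $h$ would compensate the diagonal entry, which is impossible. Coupling the channels of the compensator therefore cannot remove the obstruction.

## 5. Conclusions and Future Work

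We have shown that causality limits frequency-dependent passivity compensation. For SISO systems, each non-passive band must have phase area below the sharp constant $\pi\ln2$. For admissible systems of any size, the operators (15) decide whether a uniform compensator exists and give the best margin. Compensators of the form $h(s)I$ approach that margin.

Two questions remain open. One is to extend the exact test to strictly proper systems, whose index $\rho$ can be unbounded. The other is to find how fast the compensator order must grow as the margin approaches its optimum.

## Appendix A. Auxiliary Propositions

The first inequality is equivalent to a known bound on the binary entropy (Lin, 1991). We include a short proof.

**Proposition 5 (An entropy inequality).** *For $\lambda>0$,*
$$\lambda\ln(1+\lambda^{-2})+\lambda^{-1}\ln(1+\lambda^2)\le2\ln2 .$$

*Proof.* With $\lambda=e^v$, the left-hand side is the even function $2\cosh v\,\ln(2\cosh v)-2v\sinh v$. It equals $2\ln2$ at $v=0$. Its derivative is
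$$2\sinh v\,\big[\ln(2\cosh v)-v\coth v\big].$$
For $v>0$, the bracket is nonpositive, because
$$\ln(2\cosh v)-v=\ln(1+e^{-2v})\le e^{-2v}\le\frac{2v}{e^{2v}-1}=v\coth v-v .\qquad∎$$

**Proposition 6 (Rational approximation).** *(i) A function that is analytic in $\mathbb D$, continuous on its closure and real on $(-1,1)$ is a uniform limit of stable SISO systems. (ii) Every continuous odd real function on $\bar{\mathbb R}$ is a uniform limit of continuous phases of admissible SISO systems with stable inverse.*

*Proof.* For (i), take Fejér means, which are real polynomials in $z$. For (ii), the Fejér means have the form $\operatorname{Im}p(z)$, with $p$ a real polynomial. This is a phase of $e^{p}$. The Taylor polynomials of $e^p$ converge uniformly on the closed disc, so they eventually have no zeros there, and their phases converge uniformly. ∎

**Proposition 7 (Distance to an intersection of two discs).** *Let $Q_i(F)=w_i(R_i^2-|F-c_i|^2)$, with $w_i>0$ for $i=0,1$, be both positive at some point of $\mathbb C$. For $0\le t\le1$, write*
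$$Q_t=(1-t)Q_0+tQ_1=w_t(R_t^2-|F-c_t|^2),\qquad R_t>0.$$
*Let $K=\{Q_0\ge0,\ Q_1\ge0\}$, let $F\notin K$, and let $F^\circ$ be the point of $K$ nearest to $F$. Then*
$$|F-F^\circ|=\max_{0\le t\le1}\big(|F-c_t|-R_t\big).$$
*For every maximizer $t$, the number $F-F^\circ$ is a positive multiple of $F-c_t$.*

*Proof.* Each disc $D_t=\{Q_t\ge0\}$ contains $K$, so the maximum is at most $|F-F^\circ|$.

By Slater's condition, there are multipliers $\mu_0,\mu_1\ge0$, not both zero, with
$$F-F^\circ=-\mu_0\nabla Q_0(F^\circ)-\mu_1\nabla Q_1(F^\circ),\qquad\mu_iQ_i(F^\circ)=0 .$$
For $t=\mu_1/(\mu_0+\mu_1)$, the point $F^\circ$ lies on the boundary of $D_t$, and $F-F^\circ$ is an outward normal there. This gives equality.

For any maximizer $t$, the point $F^\circ\in D_t$ attains the distance from $F$ to $D_t$. It is therefore the radial projection of $F$ onto that disc. ∎
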